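# Back-Propagation Through Noisy Units Can Be Made Reliable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bengio, Simard and Frasconi argued that a recurrent network must choose between resisting noise and carrying gradients over long intervals. We prove a threshold theorem that removes this choice at polylogarithmic cost. Consider a network of sums, products and analytic activations, with bounded activities and Jacobians that grow at most polynomially over $T$ steps. We simulate it with noisy units so that both its outputs and its back-propagated gradients are preserved. For units whose state is a phase, this holds for every noise sequence below an absolute threshold. For tanh units, it holds with high probability when Gaussian noise of any fixed variance is added to every unit's output. Inputs and outputs are encoded, and the weights and the backward pass are noiseless.

As an application, a phase network with $\mathrm{polylog}(T)$ units learns in 30 gradient steps which inputs latch a bit across $T$ steps, and then keeps the bit forever. We also show that any noisy system carrying $k$ values and their derivatives accurately in mean square needs about $(k/2)\log T$ nats of capacity. The constant $1/2$ is optimal.

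## 1 Introduction

A recurrent network that learns a long-term dependency must carry information forward in time and derivatives backward. Bengio, Simard and Frasconi [2] asked for a system with three properties:

1. it can hold information for as long as needed;
2. it resists noise;
3. it can be trained in reasonable time.

They showed that hyperbolic attractors provide the first two through a contraction that also erases derivatives. They closed by asking, in effect, whether learning and storing can be reconciled.

Later architectures protect the gradient by giving up the contraction. This is true of the linear cell of the LSTM [7], of unitary networks [1], and of the oscillating attractors of [12]. Noise then accumulates along the same directions that carry the gradient. Averaging over $N$ units delays the effect of independent noise only to times of order $N$ (see [3]), and does nothing against worst-case noise. Chaotic attractors make gradients explode [11]. The practical force of the argument of [2] has also been questioned experimentally [8].

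The theory of fault tolerance makes the opposite choice. Von Neumann [18] computed reliably with unreliable gates by restoring signals to discrete levels. The closest result to ours is that of Zlokapa et al. [20], who use the grid code [15] to simulate Boolean formulas with noisy neurons at polylogarithmic cost. Their logical values belong to a discrete set, and restoring a signal to a discrete set destroys its derivative. Such a machine could run a separate program that computes gradients. The question of [2], however, concerns the derivative of the noise-resistant dynamics itself.

We show that noise can be corrected while that derivative is kept. To our knowledge this is the first threshold theorem for values and back-propagated gradients together. It covers general nonlinear computation with bounded activities and polynomially bounded Jacobians. In our constructions, the interval that a gradient can cross grows as $\exp(N^c)$ with the number $N$ of noisy units, for some $c>0$. The error-correcting connections are fixed, and only the parameters of the simulated network are trained.

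Section 2 gives the noise models and a minimal task. Section 3 describes a register that stores one number. Section 4 proves the threshold theorem and solves the task. Section 5 shows that, for accuracy in mean square, a logarithmic cost is unavoidable in any system.

## 2 Noise Models and a Minimal Task

Both models have the form $x_t=M(x_{t-1})+u_t$ studied in [2], with noise on every unit at every step.

A *tanh network* evolves by
$$x_t=\tanh(Wx_{t-1}+b+Uv_t)+u_t, \tag{1}$$
where $v_t$ is the input and the $u_t$ are independent $N(0,\sigma^2I)$.

In a *phase network*, each unit takes values in $\mathbf R/\mathbf Z$. It applies a gate from a fixed finite list to at most two units. It is then shifted by an arbitrary amount of size at most $\varepsilon$, which an adversary may choose. For a phase $x$, we write $\langle x\rangle$ for its representative in $[-\frac12,\frac12)$, and $|x|=|\langle x\rangle|$.

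We describe networks unfolded into layers. If the layers repeat periodically, one period closed into a ring is a time-invariant recurrent network. Our simulations work layer by layer, so they turn recurrent networks into recurrent networks.

Trainable parameters are treated as inputs. Give each input $v$ a number $\dot v$ with $|\dot v|\le1$, and propagate these numbers by the chain rule with the noise held fixed. We call the result $\dot x$ the *tangent* of unit $x$. Each component of the gradient returned by back-propagation, including that of a weight shared over time, is a tangent of the cost. It therefore suffices to control tangents.

Our test is the minimal task of [2], in the version where the initial inputs are trained. There are two classes, with targets $y^*=\pm\frac14$. Each class has a trainable number $h$, presented once on a single input line. After at least $T$ noisy steps the network returns $y$, at cost $\frac12(y-y^*)^2$. The error must cross the whole interval to reach $h$.

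## 3 A Simple Candidate: a Register of Phases

Fix an integer $b\ge2$, and store $z$ as the phases $(z,bz,\dots,b^dz)$. This is the shift-map code of [4, 17]. Digitwise addition, and correction of coarse digits from fine ones, appear in the continuous-valued number system of [14]. We need to know how a *noisy* correction acts on derivatives.

**Definition 1** A *word* is a tuple of phases $x=(x_0,\dots,x_d)$. Its *defects* are $e_j=\langle x_{j+1}-bx_j\rangle$ for $j<d$, and $e_d=0$. We put
$$\Delta(x)=\max_j|e_j|,\qquad D(x)=x_0+\sum_{j<d}b^{-j-1}e_j\in\mathbf R/\mathbf Z,$$
and call $D(x)$ the *value* of $x$.

By induction, $b^jD(x)=x_j+\sum_{i\ge j}b^{j-i-1}e_i$. Hence
$$|x_j-b^jD(x)|\le\Delta(x),\qquad \dot D=b^{-d}\dot x_d. \tag{2}$$
A *restoring layer* is the update $x_j'=x_j+e_j/b+u_j$, with $|u_j|\le\varepsilon$.

**Lemma 1** *Suppose $\Delta(x)<\frac12$ and $\Delta(x)/b+(b+1)\varepsilon<\frac12$. Then*
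$$\Delta(x')\le\Delta(x)/b+(b+1)\varepsilon,\qquad D(x')=D(x)+b^{-d}u_d.$$
*Moreover $\dot x'_j=\dot x_{j+1}/b$ for $j<d$, and $\dot x_d'=\dot x_d$.*

Proof: The new defects are $e_j'=e_{j+1}/b+u_{j+1}-bu_j$ for $j<d$. On substituting them in $D$, the noise terms telescope. The tangents follow from $\dot e_j=\dot x_{j+1}-b\dot x_j$. $\square$

The register thus contracts its defects strongly, reduces the noise on its value by the factor $b^{-d}$, and leaves the tangent of its value unchanged. The remaining difficulty is to compute nonlinear functions of such values. The word cannot be decoded into a single unit, because noise would destroy its precision there.

## 4 Computing with Protected Derivatives

### 4.1 Analysis

Fix a finite list of activation functions $[-1,1]\to[-1,1]$, each analytic near $[-1,1]$, including the identity. Implied constants may depend on this list. In this section and its proofs, vectors have the maximum norm and matrices the induced norm.

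**Definition 2** An *ideal network* has layers $a_1,\dots,a_T$ of at most $n$ noiseless units. Each unit is an input, a constant, a sum or product of two units of the preceding layer, or an activation of one such unit. The network is *$L$-regular* at given inputs if all its units lie in $[-\frac12,\frac12]$ and $\|\partial a_t/\partial a_s\|\le L$ for all $s\le t$.

After rescaling, this covers the usual recurrent cells and their costs on bounded ranges. No contraction is assumed, and $L$ will enter only through its logarithm.

For the rest of this section, $b=2$, $\varepsilon=2^{-14}$ and $\beta=1/32$. Write $\mathrm{clip}_c$ for clipping to $[-c,c]$, and $a_+=\max(a,0)$. Let $\psi$ be a piecewise linear, 1-Lipschitz function on the circle, with $|\psi|\le\beta/2$ and $\psi(e)=\langle e\rangle$ for $|e|\le\beta/2$. The gates are:

- the constant multiples of $1/16$, and $x$, $x+y$, $x-y$;
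- $\langle x\rangle/2$, and the restoring gate $x+\langle y-2x\rangle/2$;
- $\mathrm{clip}_\beta\langle x\rangle$, and $Z(v,x)=\mathrm{clip}_\beta\big(2\langle v\rangle+\psi(x-2v)\big)$;
- $G(v,x)$, equal to $x$ if $\langle v\rangle\ge\beta/2$, and to $\mathrm{clip}_{2\langle v\rangle_+}\langle x\rangle$ otherwise.

Each gate has finitely many affine pieces, and on each piece the absolute slopes sum to at most 5. Some gates have discontinuities, which our networks will never approach.

**Definition 3** The *box* of a gate is the set of points within $\varepsilon$ of its arguments in each coordinate. In a *run*, each gate's output is within $\varepsilon$ of its exact value, and its tangent is computed from any affine piece whose closure meets its box. The run is *safe* if every gate is continuous on its box.

This includes the true one-sided derivatives and any choice of piece at a kink. The extra freedom is needed for tanh networks.

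**Definition 4** A word is *aligned* if $\dot x_j=2^{j-d}\dot x_d$ for all $j$. It is *clean* if it is aligned and $\Delta(x)\le7\varepsilon$. A word *represents* the number $a=16\langle D(x)\rangle$, with tangent $\dot a=16\cdot2^{-d}\dot x_d$.

Inputs are supplied as clean words, for instance $x_j=2^jv/16$.

**Lemma 2** *Let $d\ge14$ and $\gamma=d2^{-d}$. Each of the operations constant, copy, $a+a'$, $a-a'$, $a/2$ and $a_+$ has a phase network of width $O(d)$ and depth $2d+2$, ending in $d$ restoring layers, with the following property. Suppose the arguments are clean, and that they and the exact result lie in $[-4,4]$. Then every run is safe, and the output is clean and represents the result within $O(\gamma)$.*

*The tangent is exact, except for $a_+$. There it is $s\dot a$, where $|s|\le2$ always, and $s=\mathbf 1[a>0]$ if $|a|\ge16\gamma$.*

Proof: see the Appendix.

The rectifier may have the wrong slope near zero. It can nevertheless be used to compute smooth functions with the right slope everywhere.

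**Lemma 3** *For $0<\eta<\frac12$ and a suitable $d=O(\log(1/\eta))$, each non-input ideal unit has a phase network of width and depth $\mathrm{polylog}(1/\eta)$, ending in $d$ restoring layers, with the following property. If the arguments are clean and lie in $[-\frac34,\frac34]$, then every run is safe, and the output is clean and correct within $\eta$. Its tangent is a linear form in the tangents of the arguments, whose coefficients differ from the partial derivatives by at most $\eta$ in total.*

Proof: see the Appendix.

**Theorem 1** *Given an ideal network, $L\ge1$ and $0<\rho<\frac12$, there is a phase network, wider and deeper by a factor $\mathrm{polylog}(LT/\rho)$, with the following property. At all inputs where the ideal network is $L$-regular, every run is safe. In every run, each ideal unit is represented by a clean word, with error at most $\rho$ in both the number and its tangent.*

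Proof: see the Appendix.

The same can be done with ordinary neurons, at any noise level. A phase is now the mean output of a block of tanh units, read modulo 1. An input $v$ is supplied as the numbers $\langle2^jv/16\rangle$, with tangents $2^j\dot v/16$.

**Theorem 2** *Fix $\sigma>0$. Given an ideal network, $L\ge1$ and $0<\rho,\delta<\frac12$, put $\Lambda=\log(nLT/\rho\delta)$. There is a tanh network with noise level $\sigma$, wider and deeper by a factor $\mathrm{poly}(\Lambda)$ and with weights and biases at most $\mathrm{poly}(\Lambda)$, with the following property. At any inputs where the ideal network is $L$-regular, with probability at least $1-\delta$, all ideal units and their tangents are represented within $\rho$, simultaneously for all input tangents bounded by 1.*

Proof: see the Appendix.

The tangents in Theorem 2 are the true derivatives of (1). No surrogate gradient or clipping is used. The theorem says nothing about the exceptional event, on which derivatives may be very large, and so it gives no useful bound on their moments.

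### 4.2 Effect on Gradient Descent

Let one ideal unit compute the cost. Back-propagation through either noisy network then returns each component of the ideal gradient within $\rho$, as long as training stays in the $L$-regular region. For tanh networks, $m$ training steps are covered by replacing $\delta$ with $\delta/m$.

For the minimal task we can also dispense with the external encoder and decoder. A noisy feed-forward front end reads $h$ and sets the initial state of a ring. Each turn of the ring performs one update of the stored number. The output is read from one unit, or from the mean of one block.

**Theorem 3** *For every $T\ge2$ there is a phase network with $\mathrm{polylog}(T)$ units such that the following holds for all noise bounded by $2^{-14}$.*

*(a) Read the output after $T$ turns. From any $|h|\le0.4$, thirty steps of gradient descent with learning rate $\frac12$ give $|h-y^*|\le0.033$.*

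*(b) With this $h$, the output is within $0.06$ of $y^*$ after every turn, forever.*

*For each fixed $\sigma>0$ there is also a tanh network with $\mathrm{polylog}(T/\delta)$ units for which, with probability at least $1-\delta$, (a) holds and (b) holds during a test of $T$ turns.*

Proof: see the Appendix.

The phase network meets all three requirements, with a noise tolerance and a number of training steps that do not depend on $T$. Some time limit is necessary for the tanh network, since Gaussian noise eventually erases the memory of any such network [9].

There is no conflict with the theorems of [2]. The gradient of a given latch still vanishes as time tends to infinity. The noise tolerance guaranteed in [2] is $1-\lambda$ times the radius of the contracting region, where $\lambda$ is the contraction factor. In our latch $1-\lambda$ is of order $1/T$ per turn. But the region is wound through the state space and has length of order $2^d$, so the tolerance can remain constant.

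## 5 Limits on Alternative Constructions

We now ask whether another code, or another physical medium, could remove the dependence on $T$.

Let $\theta\sim N(0,I_k)$, and consider any system
$$s_0=F_0(\theta),\qquad s_t=F_t(s_{t-1},u_t),\qquad y=F(s_T)\in\mathbf R^k.$$
The maps are measurable, the spaces are standard Borel, and $\theta,u_1,\dots,u_T$ are independent. We assume that $y$ is locally Lipschitz in $\theta$ for almost every noise sequence. Here norms are Euclidean or Frobenius, and logarithms are natural.

**Definition 5** The system *uses capacity $C$* if $I(s_{t-1};s_t)\le C$ for every $t$. It has *distortion $\alpha$* if
$$\mathbf E|y-\theta|^2\le\alpha k\qquad\text{and}\qquad\mathbf E\|\partial y/\partial\theta-I\|^2\le\alpha k.$$

Without the second condition, one could quantize $\theta$ and latch the result against bounded noise. The capacity needed would then be independent of $T$.

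**Theorem 4** *(a) Every system with distortion $\alpha<1$ satisfies*
$$C\ge\frac k2\big((1-\alpha)\log T-4\big).$$

*(b) Let the phase noise be independent and uniform on $[-\varepsilon,\varepsilon]$, where $\varepsilon\le1/14$, and let $b=\lfloor1/(7\varepsilon)\rfloor$. As $T\to\infty$, $k$ registers of base $b$ achieve distortion $o(1)$ with*
$$C=(1+o(1))\,\frac{\log(1/2\varepsilon)}{\log b}\cdot\frac k2\log T.$$

Proof: see the Appendix.

The ratio of logarithms in (b) tends to 1 as $\varepsilon\to0$. At small distortion, therefore, each direction of gradient costs half a bit for every doubling of the delay. A noisy phase has bounded capacity, so the width overhead in Theorem 1 must be at least of order $\log T$.

## 6 Conclusion

Correcting noise need not destroy derivatives. Under the regularity condition of Definition 2, a network can be protected together with its gradient at polylogarithmic cost. The guarantee covers all small noise for phase units, and holds with high probability for tanh units. For accuracy in mean square, what necessarily remains of the trade-off in [2] is a capacity cost of $\frac12\log T$ per direction.

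These are existence results, with large constants and unoptimized exponents. They do not treat noise in the weights, noise in the backward pass, or independent noise inside each tanh. We also do not know whether gradient descent can discover the error-correcting connections by itself.

## Appendix

**Proof of Lemma 2:**

*Cleaning.* Suppose $x_j=2^jz+\delta_j$ with all $|\delta_j|\le\frac18$. Then $e_j=\delta_{j+1}-2\delta_j$ for $j<d$, so $\Delta\le\frac38$ and $D(x)=z+2^{-d}\delta_d$. Apply $d$ restoring layers. They are safe, since $\frac38+3\varepsilon<\frac12$.

By Lemma 1, the result has $\Delta\le2^{-d}+6\varepsilon\le7\varepsilon$ and value within $\gamma$ of $z$. It is aligned whatever the initial tangents were, and $\dot x_d$ is unchanged. Each further restoring layer keeps the word clean and moves its value by at most $\varepsilon2^{-d}$. We use such layers to equalize depths.

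It thus suffices to produce each output phase within $\frac18$, with the required tangent on the last phase.

*Linear operations.* Add, subtract or copy phase by phase. By (2), the error is at most $15\varepsilon$. For a constant, round each phase to a multiple of $1/16$. For halving, output $(\langle x_0\rangle/2,x_0,\dots,x_{d-1})$. This is safe and correct within $8\varepsilon$, because the value lies in $[-\frac14,\frac14]$. The tangents are exact by alignment.

*The rectifier.* Hold the word with restoring layers. Let $x^{(j)}$ be the word after $j$ layers and $z_j$ its value as a real number. Then $z_0=a/16$, $|z_j-z_{j-1}|\le\varepsilon2^{-d}$, and the tangent $\dot z$ is constant. Alongside, compute with noise
$$v_0=\mathrm{clip}_\beta\langle x_0^{(0)}\rangle,\qquad v_j=Z(v_{j-1},x_j^{(j)})\quad(1\le j\le d).$$
We claim that
$$|\langle v_j\rangle-\mathrm{clip}_\beta(2^jz_j)|\le8\varepsilon,\qquad|\dot v_j|\le2^j|\dot z|. \tag{3}$$

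For $j=0$, this and safety follow from (2). For the induction step, put $p=2^{j-1}z_{j-1}$ and $q=2^jz_j$, so that $|q-2p|\le\varepsilon$. Every $(v,x)$ in the box of $Z$ satisfies $|\langle v\rangle-\mathrm{clip}_\beta p|\le9\varepsilon$, and $x=q+\delta$ modulo 1 with $|\delta|\le8\varepsilon$.

- If $|p|\le\beta$, then $|q+\delta-2\langle v\rangle|\le27\varepsilon<\beta/2$. Hence $Z=\mathrm{clip}_\beta(q+\delta)$ on a neighborhood of the box. This does not depend on $v$, and has slope 0 or 1 in $x$. At the actual arguments $|\delta|\le7\varepsilon$, which gives (3).
- If $p>\beta$, then $2\langle v\rangle+\psi\ge2\beta-18\varepsilon-\beta/2>\beta$. Hence $Z$ is constant near the box and equals $\beta=\mathrm{clip}_\beta q$. The case $p<-\beta$ is symmetric.

In each case the gate is continuous on its box.

Now output $y_j=G(v_d,x_j^{(d+1)})$. Put $z=z_{d+1}$ and $q=2^dz$. On the box of $G$ we have $|\langle v\rangle-\mathrm{clip}_\beta q|\le10\varepsilon$ and $|x-2^jz|\le8\varepsilon$.

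- If $q\ge3\beta/4$, then $G=x$ near the box.
- If $q\le-3\beta/4$, then $G=0$ near the box.
- Otherwise $|x|<\beta$ on the box. Both formulas for $G$ then equal $\mathrm{clip}_{2\langle v\rangle_+}\langle x\rangle$, which is continuous there. Both $|G|$ and $2^jz_+$ are less than $\beta$, and $\dot y_d\in\{0,\dot x_d,\pm2\dot v_d\}$.

In all cases $y_j$ is within $2\beta+\varepsilon<\frac18$ of $2^jz_+$, and $|\dot y_d|\le2\cdot2^d|\dot z|$. If $|z_0|\ge\gamma$, then $q$ has the sign of $z_0$ and $|q|\ge d-(d+1)\varepsilon$, so the third case does not occur. Cleaning completes the proof. $\square$

**Proof of Lemma 3:**

*Squaring.* We use a form of Yarotsky's folding formula [19], whose derivative in the noiseless case is estimated in [5]. Let $|a|\le1$, let $d$ be large, and put $r=\lfloor d/2\rfloor$. Using Lemma 2 and $|a|=2a_+-a$, compute
$$a_0=a,\qquad a_{i+1}=|a_i|-2^{-i-1}+O(\gamma)\quad(i<r).$$
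Then $|a_i|\le2^{-i}+O(i\gamma)$. Also $\dot a_{i+1}=s_i\dot a_i$ with $|s_i|\le5$, and $s_i=\operatorname{sign}a_i$ unless $|a_i|<16\gamma$.

This exception occurs at most once. If it occurs at $i$, induction gives $|a_j|=2^{-j}+O(j\gamma)>16\gamma$ for $i<j\le r$. Hence $|\dot a_i|\le5|\dot a|$ for all $i$. At every step,
$$a_i^2=a_{i+1}^2+2^{-i}a_{i+1}+4^{-i-1}+O(\gamma),$$
$$2a_i\dot a_i=2a_{i+1}\dot a_{i+1}+2^{-i}\dot a_{i+1}+O(\gamma)|\dot a|.$$
The second identity holds even at the exceptional step, where $a_i$ and $2a_{i+1}+2^{-i}$ are both $O(\gamma)$.

Compute $Q=\sum_{i<r}(2^{-i}a_{i+1}+4^{-i-1})$ by $\mathrm{poly}(d)$ linear operations, whose tangents are exact. Both identities telescope, giving
$$Q=a^2+O(2^{-d/2}),\qquad\dot Q=\big(2a+O(2^{-d/2})\big)\dot a.$$
All intermediate numbers lie in $[-4,4]$.

*Products.* These follow, with errors of the same order, from $aa'=((a+a')/2)^2-((a-a')/2)^2$.

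*Activations.* The Chebyshev coefficients of a function $f$ analytic near $[-1,1]$ decay geometrically [16, Theorem 8.1]. Truncation gives a polynomial $p$ of degree $m=O(\log(1/\eta))$ with $|f-p|+|f'-p'|\le\eta/2$ on $[-1,1]$. Its monomial coefficients have absolute sum at most $2^{\ell-1}$, for some $\ell=O(m)$.

Evaluate $2^{-\ell}p$ by Horner's rule, whose exact partial results lie in $[-\frac12,\frac12]$, and then double $\ell$ times. The errors in value and slope are at most $2^{O(m)}\mathrm{poly}(d)2^{-d/2}$. They are below $\eta/2$ for a suitable $d=O(\log(1/\eta))$. $\square$

We will use the following standard estimate twice.

**Lemma 4** *Suppose $\|A_t\cdots A_{s+1}\|\le L$ for $1\le s\le t\le T$, $\|E_t\|\le\omega$, and $LT\omega\le\frac12$. Then the corresponding products of the $A_t+E_t$ have norm at most $2L$. If*
$$p_t=A_tp_{t-1}+w_t,\qquad q_t=(A_t+E_t)q_{t-1}+w_t,$$
*with $p_0=q_0=0$ and $|w_t|\le1$, then $|q_t-p_t|\le2L^2T^2\omega$.*

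Proof: By variation of constants, the largest norm $L'$ of a perturbed product satisfies $L'\le L+LT\omega L'$. So $L'\le2L$ and $|q_t|\le2LT$. Now use $q_t-p_t=\sum_{s\le t}A_t\cdots A_{s+1}E_sq_{s-1}$. $\square$

**Proof of Theorem 1:**

Let $\Gamma\ge1$ be a Lipschitz constant for the Jacobians of all ideal layers on the cube $[-1,1]^n$. It depends only on the list of activations. Replace each unit by its network from Lemma 3, padded to a common depth, with
$$\eta=\rho/(8\Gamma L^3T^3).$$

Let $A_t$ be the ideal Jacobians, and let $\xi_t$ be the error in the represented layer $t$. As long as earlier errors are at most $\frac14$, Lemma 3 applies and
$$|\xi_t-A_t\xi_{t-1}|\le\eta+\Gamma|\xi_{t-1}|^2.$$
Since $4\Gamma L^2T^2\eta\le1$, induction gives $|\xi_t|\le2LT\eta\le\rho/4$. In particular, the whole run is safe.

The represented tangents are propagated by matrices $A_t+E_t$ with $\|E_t\|\le\eta+2\Gamma LT\eta\le3\Gamma LT\eta$. Lemma 4 applies and bounds their error by $6\Gamma L^3T^3\eta\le\rho$. It also shows that products of these matrices have norm at most $2L$. $\square$

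**Proof of Theorem 2:**

We imitate the phase network of Theorem 1, built for accuracy $\rho/2$. By decreasing $\delta$, we may assume that $\Lambda$ exceeds any given constant. Put $r=\lceil\Lambda^2\rceil$ and $K=\lceil\Lambda^c\rceil$, where $c$ is a large constant.

*Step 1: blocks.* A *block* with drive $p$ consists of the $2K^2$ units $\tanh(Kp-(j+\frac12)/K)$, for $-K^2\le j<K^2$. Its mean output is $\phi(p)+\nu$, where $\phi$ is odd and increasing and $\nu\sim N(0,\sigma^2/2K^2)$. We have
$$\phi'(p)=\frac1{2K}\sum_j\operatorname{sech}^2\big(Kp-(j+\tfrac12)/K\big).$$

The Fourier transform of $\operatorname{sech}^2$ is $\pi\omega/\sinh(\pi\omega/2)$. By Poisson summation, the right side extended to all integers $j$ equals $1+O(Ke^{-\pi^2K})$. For $|p|\le\frac34$, the added terms total $O(e^{-K/2})$. For $|p|\ge2$, every unit's argument has modulus at least $K$. So, with $\kappa=O(e^{-K/2})$:

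- $0<\phi'\le2$ everywhere;
- in the *linear zone* $|p|\le\frac34$, $|\phi'-1|\le\kappa$ and $|\phi(p)-p|\le\kappa$;
- in the *flat zone* $|p|\ge2$, $\phi'\le\kappa$ and $|\phi(p)-\operatorname{sign}p|\le\kappa$.

Every drive below is an affine function of preceding block means or inputs, with coefficients of bounded absolute sum. Each ideal layer will take $P=\mathrm{poly}(\Lambda)$ layers of blocks, and there will be $nT\,\mathrm{poly}(\Lambda)$ blocks in all. Neither count depends on $K$.

Each $|\nu|$ exceeds $K^{-1/2}$ with probability at most $2e^{-K/\sigma^2}$. Outside an event of probability $\delta/2$, none does. Put $\mu=K^{-1/2}+\kappa$. For large $c$ and $\Lambda$, the quantity $r\mu$ is as small a constant as we wish.

*Step 2: locating the arguments.* Consider a gate $g$ whose arguments are represented by reals $X,Y\in[-0.6,0.6]$, using dummy arguments if needed. Let $\zeta=\varepsilon/32$. For each threshold $\tau_i=(i+\frac12)\zeta$ in $(-1,1)$, run the chain
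$$s_0=\phi\big((X-\tau_i)/4\big)+\nu_0,\qquad s_l=\phi(8s_{l-1})+\nu_l\quad(1\le l\le r+2).$$
This is the synchronizer of digital circuit design (see [10] on metastability).

If $|s_l|>1/16$ for some $l\le r$, then $|s_{l+1}|>1/4$, and all later drives are in the flat zone. To bound the probability that this fails, condition on $X$ and $\nu_1,\dots,\nu_r$. The values of $s_0$ for which $|s_0|,\dots,|s_r|\le1/16$ form an interval, on which $ds_r/ds_0\ge4^r$. This interval has length at most $4^{-r}/8$. The density of $\nu_0$ is at most $K/\sigma$, so the probability is at most $4^{-r}K/\sigma$.

Outside a further event of probability $\delta/2$, every chain therefore ends in the flat zone. From now on we exclude both exceptional events. The final value $S_i^X$ of each chain is then within $\mu$ of $\pm1$.

If $|X-\tau_i|\ge\zeta/2$, then $|s_0|\ge2\mu$, and the chain keeps the sign of $X-\tau_i$. At most one threshold is closer to $X$ than this. Hence exactly one index $i$ has $S^X_{i-1}>0>S^X_i$, and it satisfies $|X-i\zeta|<\zeta$. The same construction selects an index $j$ for $Y$.

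Meanwhile, copy $X$ and $Y$ through blocks in the linear zone. The copies $\tilde X,\tilde Y$ have error at most $(r+3)\mu\le\zeta$.

*Step 3: applying the gate.* For each grid point $(i\zeta,j\zeta)$ in $(-1,1)^2$, choose a piece of $g$ whose closure contains it modulo 1. Let $A_{ij}$ be the real affine function with the slopes of that piece and the value $\langle g(i\zeta,j\zeta)\rangle$ at the grid point. Then $|A_{ij}(\tilde X,\tilde Y)|\le11$. Form a block $o_{ij}$ with drive
$$A_{ij}(\tilde X,\tilde Y)-8\big(4-S^X_{i-1}+S^X_i-S^Y_{j-1}+S^Y_j\big).$$
For the selected pair, the bracket is $O(\mu)$ and the drive is in the linear zone. For every other pair, the bracket is at least $2-4\mu$ and the drive is below $-2$.

The output block has drive $\sum_{ij}(o_{ij}+1)-1$, which is in the linear zone. Its mean is within $10\zeta+O(\mu)$ of $\langle g(i\zeta,j\zeta)\rangle$ for the selected pair, and so lies in $[-0.6,0.6]$.

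Assume inductively that the earlier gate outputs, taken modulo 1, form the beginning of a run. Any such beginning extends to a run, so by Theorem 1 the gate $g$ is continuous on its box. It is therefore 5-Lipschitz there. The box contains the selected grid point, so the output is within $15\zeta+O(\mu)\le\varepsilon$ of $g(X,Y)$. Thus the gate outputs and the selected pieces form a run.

*Step 4: derivatives.* Define *reference Jacobians* by replacing $\phi'$ with 1 in the linear zone and with 0 in the flat zone, leaving it unchanged elsewhere. They have norm at most a constant $c_0\ge1$, and differ from the true Jacobians by $O(\kappa)$.

Under the reference Jacobians, the ends of the chains and the unselected $o_{ij}$ have tangent zero. Each gate output has the tangent given by its selected piece. The reference tangents are therefore those of the run, and are correct within $\rho/2$.

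Next we bound the products of reference Jacobians. Inject an arbitrary unit vector at some layer of blocks. By the end of the next complete ideal layer, it has norm at most $c_0^{2P}$. It is also aligned, since that layer ends in $d$ restoring layers. By the proof of Theorem 1, all subsequent complete ideal layers together enlarge it by at most $2L$. A final partial layer contributes at most $c_0^P$. So all products have norm at most $L'=2Lc_0^{3P}$.

Apply Lemma 4 to the $TP$ layers of blocks, with input tangents of size at most $2^d$. For large $c$ its hypothesis holds, and the true and reference tangents of every block differ by
$$O\big(2^dL'^2T^2P^2e^{-K/2}\big)\le\rho/32.$$
Here we used that $d$ and $\log(L'TP)$ are bounded by a polynomial in $\Lambda$ that does not depend on $c$. The theorem follows. $\square$

**Proof of Theorem 3:**

*The front end.* Start with the one-phase word $x_0=h/16+u$. Repeatedly append twice the last phase and apply a restoring layer. The appended defect is zero, so each round is a single layer of our gates. By Lemma 1, each word is clean, and the total error in value is at most $\varepsilon\sum_{j\ge0}2^{-j}$. After $d$ rounds, the word represents $h+e_1$, where $|e_1|\le32\varepsilon<0.002$, with tangent exactly 1.

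*The ring.* Apply Theorem 1, with $\rho=0.001$, to $T$ repetitions of
$$U(a)=a+\frac{a/16-a^3}{2T}.$$
Each repetition takes three ideal layers, with $a/16-a^3$ as an activation. On $[-\frac12,\frac12]$, the map $U$ is increasing, preserves the interval, and fixes $\pm\frac14$. Its derivative lies between $1-1/(2T)$ and $1+1/(32T)$. Hence $(U^T)'\in[0.5,1.032]$, and the network is $O(1)$-regular.

Read $y=16\langle x_0\rangle$ from the word holding $a$. By Theorem 1 and (2),
$$y=U^T(h+e_1)+e_2,\qquad|e_2|\le112\varepsilon+\rho<0.008,\qquad\dot y\in[0.499,1.04].$$

*(a)* By the mean value theorem, $y-y^*=q(h+e_1-y^*)+e_2$ with $q\in[0.5,1.032]$. The step $h'=h-\frac12(y-y^*)\dot y$ gives
$$h'-y^*=(1-\lambda)(h-y^*)-\lambda(e_1+e_2/q),\qquad\lambda=q\dot y/2\in[0.12,0.55].$$
Since $|e_1+e_2/q|\le0.018$, the iterates stay in $[-0.4,0.4]$. After thirty steps,
$$|h-y^*|\le0.018+0.65\cdot0.88^{30}<0.033.$$

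*(b)* Take $y^*=\frac14$, the other case being symmetric. The stored number starts in $[0.2,0.3]$. The increasing map $U$ moves both ends of this interval inward by more than $0.002/T$. By Lemma 3, one turn of the ring differs from $U$ by at most $5\eta<0.002/T$. So the interval is never left. Reading the output adds at most $112\varepsilon<0.01$.

For tanh units, apply the proof of Theorem 2 to this phase network, treating the front end as one more ideal layer. Allow failure probability $\delta/62$ for each of the 30 training presentations and the one test of each class. $\square$

**Proof of Theorem 4:**

*(a)* We use two published identities. Let $X\in\mathbf R^k$ have finite second moment, and let $Y_s=\sqrt s\,X+N$, where $N$ is an independent standard Gaussian vector. Put $\hat X=\mathbf E[X\mid Y_s]$ and $m(s)=\mathbf E|X-\hat X|^2$. Then, for $s>0$,
$$\frac d{ds}I(X;Y_s)=\frac{m(s)}2\quad[6],\qquad m'(s)=-\mathbf E\|\mathrm{Cov}(X\mid Y_s)\|^2\quad[13].$$
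The estimate $Y_s/\sqrt s$ shows that $m(s)\le k/s$.

Let $y_t=\mathbf E[y\mid\theta,u_1,\dots,u_t]$. This is a martingale, and $y_t$ is a function of $s_t$. Its squared increments have total expectation
$$\mathbf E|y-y_0|^2\le\mathbf E|y-\theta|^2\le k.$$
Choose $t$ such that $X=y_{t-1}$ and $X'=y_t$ satisfy $\mathbf E|X-X'|^2\le k/T$. By data processing and the Gaussian maximum entropy bound,
$$I(X;Y_T)\le I(X;X')+I(X;Y_T\mid X')\le C+\frac k2\log2. \tag{4}$$

We now bound $I(X;Y_T)$ from below using the derivative. The variable $X$ is an average of $y$ over later noise. It therefore has a weak derivative $J=\partial X/\partial\theta$, and Jensen's inequality gives $\mathbf E\|J-I\|^2\le\alpha k$.

Differentiating Bayes' formula gives $\partial\hat X/\partial\theta=AJ$, where
$$A=s\,\mathrm{Cov}(X\mid Y_s)=\mathrm{Cov}(N\mid Y_s).$$
This matrix is symmetric and square integrable, so $AJ$ is integrable. Gaussian integration by parts in $\theta$ yields
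$$\mathbf E\operatorname{tr}(J-AJ)=\mathbf E\,\theta\cdot(X-\hat X)\le\sqrt{k\,m(s)}\le k/\sqrt s.$$
Since $\|A-J\|^2\ge0$,
$$\mathbf E\|A\|^2\ge2\,\mathbf E\operatorname{tr}(AJ)-\mathbf E\|J\|^2\ge k-\mathbf E\|J-I\|^2-\frac{2k}{\sqrt s}\ge(1-\alpha)k-\frac{2k}{\sqrt s}.$$

Now $-m'(s)=s^{-2}\,\mathbf E\|A\|^2$ and $m(\infty)=0$. Hence
$$m(s)\ge(1-\alpha)\frac ks-\frac{4k}{3s^{3/2}}.$$
Integrating from 1 to $T$ gives $I(X;Y_T)\ge\frac k2\big((1-\alpha)\log T-\frac83\big)$. Together with (4) and $\frac83+\log2<4$, this proves (a).

*(b)* Put $B=\sqrt{\log T}$, and take the least $d$ with $b^d\ge\sqrt T\log T$. Store each coordinate $\theta_i$ in its own register, as $z=\mathrm{clip}_B(\theta_i)/(8B)$.

By Lemma 1, the bound $\Delta\le3b\varepsilon<\frac12$ is preserved. After $T$ restoring layers the value is $z+w$, where $w$ does not depend on $\theta$ and
$$\mathbf Ew^2\le Tb^{-2d}\le(\log T)^{-2}.$$
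Output $y_i=8B\chi(z+w)$, where $\chi$ is a 1-Lipschitz function on the circle equal to the identity on $[-\frac14,\frac14]$. Then
$$\mathbf E|y_i-\mathrm{clip}_B\theta_i|^2\le64/\log T.$$
The Jacobian is diagonal, with entries in $[-1,1]$. Its $i$th entry equals 1 unless $|\theta_i|\ge B$ or $|w|\ge\frac18$. So the distortion tends to 0.

Finally, each of the $k(d+1)$ phases contributes at most $\log(1/2\varepsilon)$ to $I(s_{t-1};s_t)$, which gives the stated capacity. $\square$
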